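# Terminating Labeled Sequent Calculi for Justification and Modal-Justification Logics with Finitary Constant Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Justification logics replace $\Box A$ by assertions $t:A$ that name a reason for $A$. We study Ghari's labeled sequent calculi for the 24 justification logics of the modal cube and for their 24 combinations with modal logics, adding two sound rules in the presence of negative introspection. For all 48 logics we give a terminating proof search that returns an analytic cut-free derivation or a Fitting countermodel with finitely many worlds. The constant specification must be *finitary*: each constant justifies a computable finite list of formulas and depends on finitely many constants. This covers all finite specifications, and also axiomatically appropriate ones that suffice for realization. With a finite specification as part of the input, derivability is coNP-complete for 39 of the logics, PSPACE-complete for six, and EXPTIME-complete for three. We also determine for which logics validity remains decidable without the condition on dependencies.

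## 1 Introduction

Artemov's Logic of Proofs $\mathsf{LP}$ [2] is an explicit counterpart of $\mathsf{S4}$. Every logic of the modal cube has such a counterpart, and the two can be combined in one language [11]. Using Fitting's models [3] and Negri's method [16], Ghari [5] gave cut-free labeled sequent calculi for these pure and combined logics.

The countermodel construction of [5] requires a finite constant specification and excludes the negative introspection axioms **jB** and **j5**. Termination is proved, again for finite specifications, for six of the 48 logics considered here: $\mathsf J$, $\mathsf{JT}$, $\mathsf{LP}$, $\mathsf{KJ}$, $\mathsf{TJT}$ and $\mathsf{S4LP}$. That paper asks for terminating labeled systems for $\mathsf{JB}$, $\mathsf{J5}$ and their extensions, and whether its calculi for them have the subterm property.

The closest other work concerns pure logics with finite specifications. Studer [18] proved decidability for several logics with **j5**. Ghari [6] later treated all pure logics by unlabeled tableaux with analytic cut. We therefore do not claim bare decidability in that setting as new. For logics without negative introspection, decidability and complexity are studied in [1, 9, 14, 15], including coNP bounds for $\mathsf{LP}$ with injective specifications.

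Our results are as follows.

1. For all 48 logics and all finitary specifications, proof search terminates with an analytic derivation or a finite countermodel (Theorem 6.2). For **j5** we add two sound rules. Analyticity is relative to the specification, and the literal subterm property fails for all 18 pure calculi in Ghari's question (Proposition 5.1).
2. With a finite specification as part of the input, we determine the exact complexity of every logic (Theorem 7.2). Three combined logics are EXPTIME-complete, although their modal parts are in PSPACE and their justification parts are in coNP.
3. Every logic of the cube, including $\mathsf{KD45}$ and $\mathsf{S5}$, is realized in a coNP-complete justification logic with a suitable axiomatically appropriate specification (Corollary 7.3).
4. If each constant is only required to justify a computable finite list of formulas, validity is always decidable for 14 logics and can be undecidable for the other 34 (Theorem 8.1). For pure logics with **jB** or **j5**, validity is also decidable when the formulas of a finitary specification are replaced by schemes in one metavariable (Theorem 8.3).

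The main tool is an extension theorem. Negative introspection creates evidence from the absence of evidence or truth, so evidence cannot simply be generated by a monotone closure. The constructions in [5, 18] proceed by the rank of terms. We instead grant all negative evidence outside a finite set, show that this has no effect inside the set, and then discard the evidence that is not truthful.

Sections 2–4 recall the logics, models and calculi. Section 5 proves the extension theorem, and Section 6 proves termination. Section 7 deals with complexity, and Section 8 with larger classes of specifications.

## 2 Modal and justification logics

Throughout, $X$ is one of the 24 subsets of $\{\mathsf D,\mathsf T,4,\mathsf B,5\}$ that do not contain both $\mathsf D$ and $\mathsf T$. Terms are built from variables and constants by $\cdot$ and $+$, and by $!$, $\bar?$, $?$ when $X$ contains $4$, $\mathsf B$, $5$, respectively. Formulas are built from propositional variables and $\bot$ by $\neg,\wedge,\vee,\to$ and $t:A$. As in [5], all connectives are primitive, so $\neg A$ is not an implication. We write $\top$ for $\bot\to\bot$.

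**Definition 2.1.** The *pure logic* of $X$ has modus ponens, all tautologies, the axioms
$$s:A\to(s+t):A,\qquad s:A\to(t+s):A,\qquad s:(A\to C)\to(t:A\to(s\cdot t):C),$$
and those of the following axioms that $X$ selects:

- **jD**: $t:\bot\to\bot$;
- **jT**: $t:A\to A$;
- **j4**: $t:A\to\ !t:t:A$;
- **jB**: $\neg A\to\bar?t:\neg t:A$;
- **j5**: $\neg t:A\to\ ?t:\neg t:A$.

The *hybrid logic* of $X$ adds $\Box$, the axioms and rules of the normal modal logic determined by $X$, and $t:A\to\Box A$. We let $L$ range over these 48 logics.

**Definition 2.2.** A *constant specification* $\mathsf{CS}$ is a set of formulas $c:F$, where $c$ is a constant and $F$ is an axiom of $L$ or, if $4\notin X$, a member of $\mathsf{CS}$. The logic $L_{\mathsf{CS}}$ has these formulas as additional theorems. The specification is

- *axiomatically appropriate* if every such $F$ has a constant $c$ with $c:F\in\mathsf{CS}$;
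- *locally finite* if $\{F\mid c:F\in\mathsf{CS}\}$ is always finite and a list of it is computable from $c$;
- *finitary* if it is locally finite and only finitely many constants are reachable from each constant, where one step leads from $c$ to a constant occurring in some $F$ with $c:F\in\mathsf{CS}$.

Cycles of dependencies are allowed. In particular, every finite specification is finitary.

## 3 Semantics

We represent evidence by pairs $(t,A)$ and identify $c:F\in\mathsf{CS}$ with $(c,F)$. Following [9, 15], let $\mathrm{Cl}(H)$ be the closure of a set $H$ of pairs under
$$\frac{(s,A\to C)\quad(t,A)}{(s\cdot t,C)}\qquad\frac{(t,A)}{(s+t,A)}\qquad\frac{(t,A)}{(t+s,A)}\qquad\frac{(t,A)}{(!t,t:A)}\ \ (\text{if }4\in X).$$
Let $\mathrm{Neg}$ consist of all pairs $(\bar?t,\neg t:A)$ and $(?t,\neg t:A)$ in the language of $L$.

An *$X$-frame* $(W,R)$ is serial, reflexive, transitive, symmetric or Euclidean whenever $X$ contains $\mathsf D$, $\mathsf T$, $4$, $\mathsf B$ or $5$, respectively. We use a standard fact:

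> (†) In a Euclidean frame, a world $u$ with a predecessor is reflexive, and every successor of $u$ has the same successors as $u$.

A *structure* $(W,R,E,V)$ adds to a frame a valuation $V$ and a set $E(w)$ of pairs for each world. Connectives and $\Box$ are interpreted as usual. We put $w\Vdash t:A$ iff $(t,A)\in E(w)$ and every successor of $w$ forces $A$. The structure is *strong* if $(t,A)\in E(w)$ always implies $w\Vdash t:A$.

**Definition 3.1.** A *model* is a structure on an $X$-frame such that:

- (M1) $\mathrm{Cl}(E(w)\cup\mathsf{CS})=E(w)$.
- (M2) If $4\in X$ and $wRv$, then $E(w)\subseteq E(v)$.
- (M3) If $\mathsf B\in X$ and $w\nVdash A$, then $(\bar?t,\neg t:A)\in E(w)$.
- (M4) If $5\in X$, the structure is strong, and $(t,A)\notin E(w)$ implies $(?t,\neg t:A)\in E(w)$.

A *weak model* satisfies the following in place of (M4):

- (M4′) If $5\in X$, then $wRv$ implies $E(v)\subseteq E(w)$, and $w\nVdash t:A$ implies $(?t,\neg t:A)\in E(w)$.

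Our models are the Fitting models of [5], with Euclideanness required whenever $5\in X$. A formula is *valid* if it holds at every world of every model.

**Theorem 3.2 ([5, 11]).** Theorems of $L_{\mathsf{CS}}$ are valid. Valid formulas are theorems, provided that $\mathsf{CS}$ is axiomatically appropriate when $L$ is pure and $\mathsf D\in X$.

The canonical models of [5] prove this version. They are shown there to be Euclidean when $5\in X$. For hybrid logics the canonical relation is defined by $\Box$, so its seriality follows from the modal axioms for every $\mathsf{CS}$.

The next lemma adapts Mkrtychev's passage from pre-models to models [15].

**Lemma 3.3.** Every model is a weak model. In a weak model, replacing $E(w)$ by $\{(t,A)\mid w\Vdash t:A\}$ gives a strong model with the same forcing relation.

*Proof.* Consider a model with $5\in X$, and let $wRv$ and $(t,A)\notin E(w)$. By (M4), $w\Vdash\ ?t:\neg t:A$. Hence $v\nVdash t:A$, and $(t,A)\notin E(v)$. The rest of (M4′) is immediate from (M4).

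Now make the replacement in a weak model. By induction, forcing is unchanged, so the result is strong. Closure under application and sum follows from the forcing clause.

If $4\in X$, then (M2) and transitivity show that $t:A$ passes to successors. This gives (M2) and closure under $!$ for the new evidence.

If $\mathsf B\in X$ and $w\nVdash A$, then by symmetry no successor of $w$ forces $t:A$. Thus $w\Vdash\bar?t:\neg t:A$.

If $5\in X$, $wRv$ and $v\Vdash t:A$, then $w\Vdash t:A$, because $E(v)\subseteq E(w)$ and all successors of $w$ are successors of $v$. Hence $w\nVdash t:A$ implies $w\Vdash\ ?t:\neg t:A$.

We have obtained a model for the empty specification, so all axioms hold everywhere. Since the old evidence contains $\mathsf{CS}$, induction on length shows that all members of $\mathsf{CS}$ are forced everywhere. They therefore belong to the new evidence. ∎

**Lemma 3.4.** Let $L$ be pure and $X\ne\{\mathsf D\},\{\mathsf D,4\}$. Every non-valid formula fails in a strong model with one world if $\mathsf D\notin X$, and with at most two worlds if $\mathsf D\in X$. If $\mathsf D,\mathsf T\notin X$, the relation can be taken empty.

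*Proof.* Let the formula fail at $w$ in a strong model. Deleting worlds and edges preserves the forcing of $\Box$-free formulas, by induction: a true $t:A$ gains no successors, and a false $t:A$ lacks evidence. So the result is a strong model whenever its frame is an $X$-frame.

If $\mathsf D\notin X$, keep only $w$, with a loop exactly when $\mathsf T\in X$. Otherwise choose $wRv$ and close this edge under whichever of symmetry, transitivity and Euclideanness $X$ requires. The closure lies in $R\cap\{w,v\}^2$. It contains $(v,w)$ or $(v,v)$, so it is serial. ∎

## 4 Labeled sequent calculus

Sequents $\Gamma\Rightarrow\Delta$ consist of labeled formulas $w\Vvdash A$, relational atoms $wRv$ and evidence atoms $wE(t,A)$. The last of these expresses $(t,A)\in E(w)$. A sequent is *initial* if its two sides share some $w\Vvdash P$, $wRv$ or $wE(t,A)$, or if its antecedent contains $w\Vvdash\bot$.

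The calculus $\mathsf G L_{\mathsf{CS}}$ has the usual labeled G3 propositional rules and the following rules, in which $v$ is fresh. Rules for $\Box$ are present only in the hybrid case.
$$\frac{wRv,\,wE(t,A),\,\Gamma\Rightarrow\Delta,\,v\Vvdash A}{wE(t,A),\,\Gamma\Rightarrow\Delta,\,w\Vvdash t:A}\,(R{:})\qquad\frac{wRv,\,\Gamma\Rightarrow\Delta,\,v\Vvdash A}{\Gamma\Rightarrow\Delta,\,w\Vvdash\Box A}\,(R\Box)$$
Each remaining rule, read upwards, keeps its conclusion and adds an expression to the antecedent. In the table, "or" separates two premises. The two atoms required by (Eucl) may coincide.

| Rule | Needs in $X$ | Antecedent contains | Add |
|---|---|---|---|
| $(L{:})$ | | $w\Vvdash t:A,\ wRv$ | $v\Vvdash A$ |
| $(L\Box)$ | | $w\Vvdash\Box A,\ wRv$ | $v\Vvdash A$ |
| $(E)$ | | $w\Vvdash t:A$ | $wE(t,A)$ |
| (CS) | | | $wE(c,F)$, for $c:F\in\mathsf{CS}$ |
| $(E\cdot),(E+),(E!)$ | $4$, for $(E!)$ | premises of a Cl-rule, at $w$ | its conclusion, at $w$ |
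| (Ser) | $\mathsf D$ | | $wRv$, with $v$ fresh |
| (Ref) | $\mathsf T$ | | $wRw$ |
| (Trans) | $4$ | $wRv,\ vRu$ | $wRu$ |
| (Mon) | $4$ | $wE(t,A),\ wRv$ | $vE(t,A)$ |
| (Sym) | $\mathsf B$ | $wRv$ | $vRw$ |
| $(E\bar?)$ | $\mathsf B$ | | $w\Vvdash A$ or $wE(\bar?t,\neg t:A)$ |
| (SE) | $5$ | $wE(t,A)$ | $w\Vvdash t:A$ |
| $(E?)$ | $5$ | | $wE(t,A)$ or $wE(?t,\neg t:A)$ |
| (Eucl) | $5$ | $wRv,\ wRu$ | $vRu$ |
| (Anti-Mon) | $5$ | $vE(t,A),\ wRv$ | $wE(t,A)$ |

These are rules of the corresponding calculus of [5], with two exceptions. There (Anti-Mon) is a derived rule, and (Eucl) belongs only to the hybrid calculi. Every rule preserves validity in models, by Definition 3.1 and, for (Anti-Mon), Lemma 3.3. So a sequent with a countermodel is not derivable.

## 5 Analyticity

We first answer the question about subterms.

**Proposition 5.1.** Let $L$ be pure with $\mathsf B\in X$ or $5\in X$, and consider its calculus from [5]. For some $\mathsf{CS}$ with at most one member, there is a derivable sequent all of whose derivations contain an atom $wE(r,A)$ with $r$ not a subterm of any term of the sequent.

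*Proof.* Suppose first that $\mathsf B\notin X$, and let $\mathsf{CS}=\emptyset$. The sequent $wRv,\ v\Vvdash x:P\Rightarrow wE(x,P)$ follows from $(E)$ and the derived rule (Anti-Mon). It fails in the structure given by
$$R=\{(w,w),(w,v),(v,v)\},\quad V(P)=\{v\},\quad E(w)=\emptyset,\quad E(v)=\{(x,P)\}.$$
This structure is reflexive, transitive and strong, and it satisfies (M2). So every rule instance whose evidence atoms all have the form $uE(x,A)$ preserves validity in it.

If $\mathsf B\in X$, put $H=z:P\wedge\neg(z+z):P$ and $\mathsf{CS}=\{c:(\neg x:H\to\top)\}$. To derive $\Rightarrow wE(c\cdot\bar?x,\top)$, apply $(E\bar?)$ to $x$ and $H$. The first premise closes as in the derivation of the sum axiom, and the second by (CS) and $(E\cdot)$.

Now take one reflexive world where $P$ holds, with evidence
$$\{(z,P),\ (c,\neg x:H\to\top)\}\cup\{(\bar?x,\neg x:A)\mid A\ne H\}.$$
This structure is strong, forces $H$, and refutes the sequent. All rule instances whose evidence atoms $uE(r,A)$ have $r\in\{c,x,\bar?x,c\cdot\bar?x\}$ preserve validity in it. ∎

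Analyticity must therefore take the specification into account.

**Definition 5.2.** A *scope* consists of a finite subterm-closed set $\mathcal T$ of terms and a finite subformula-closed set $\Phi$ of formulas, such that $t:A\in\Phi$ implies $t\in\mathcal T$. Put
$$\Pi=\mathcal T\times\Phi,\qquad\Phi^+=\Phi\cup\{t:A\mid(t,A)\in\Pi\}.$$
The scope *covers* a sequent if the formulas of its labeled formulas are in $\Phi$ and the pairs of its evidence atoms are in $\Pi$. It is *closed* if $c\in\mathcal T$ and $c:F\in\mathsf{CS}$ imply $F\in\Phi$. It is *safe* if, for all $H\subseteq\Pi$,
$$\Pi\cap\mathrm{Cl}\bigl(H\cup\mathsf{CS}\cup(\mathrm{Neg}\setminus\Pi)\bigr)\subseteq\mathrm{Cl}(H\cup\mathsf{CS}).$$

For finitary $\mathsf{CS}$, we can compute a closed scope covering a given sequent. Take the subformulas and subterms of the sequent and of all $c:F\in\mathsf{CS}$ such that $c$ occurs in the sequent or is reachable from a constant that does. For finite $\mathsf{CS}$ this takes polynomial time.

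**Lemma 5.3.** In a closed scope, every Cl-derivation of a pair in $\Pi$ from $H\cup\mathsf{CS}\cup(\mathrm{Neg}\setminus\Pi)$, where $H\subseteq\Pi$, lies entirely in $\Pi$. Hence closed scopes are safe. So are scopes in which no term of $\mathcal T$ contains $?$ or $\bar?$.

*Proof.* In a Cl-derivation, the term of each pair is a subterm of the final term. It is thus in $\mathcal T$, which proves the last assertion.

Let the scope be closed. We show from the leaves downwards that, if $(t,C)$ occurs and $C$ is an implication, then $C\in\Phi$. This holds for leaves in $H$ and, by closedness, for leaves in $\mathsf{CS}$. Leaves in $\mathrm{Neg}$ and conclusions of the $!$-rule do not carry implications. Sum does not change the formula. For application, the major premise $A\to C$ is in $\Phi$ by induction, and so is $C$.

Consequently both premises of every application are in $\Pi$. For sum and $!$, the premise is in $\Pi$ whenever the conclusion is. Induction from the final pair upwards completes the proof. ∎

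The forcing of formulas in $\Phi^+$ depends only on the evidence in $\Pi$. This suggests the following finite substitute for an evidence function.

**Definition 5.4.** A *local model* is a structure $(W,R,e,V)$ on an $X$-frame, with $e(w)\subseteq\Pi$, such that:

- (a) $\Pi\cap\mathrm{Cl}(e(w)\cup\mathsf{CS})=e(w)$.
- (b) If $wRv$, then $e(w)\subseteq e(v)$ when $4\in X$, and $e(v)\subseteq e(w)$ when $5\in X$.
- (c) If $(\bar?t,\neg t:A)\in\Pi\setminus e(w)$, then $w\Vdash A$.
- (d) If $5\in X$, the structure is strong, and $(?t,\neg t:A)\in\Pi\setminus e(w)$ implies $(t,A)\in e(w)$.

**Theorem 5.5 (Extension).** For a safe scope, the local models are exactly the structures obtained from models by restricting evidence to $\Pi$.

*Proof.* Restrictions of models satisfy (a)–(d), by Definition 3.1 and Lemma 3.3. Conversely, given a local model, put
$$E_0(w)=\mathrm{Cl}\bigl(e(w)\cup\mathsf{CS}\cup(\mathrm{Neg}\setminus\Pi)\bigr).\tag{1}$$
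Safety and (a) give $E_0(w)\cap\Pi=e(w)$, so forcing on $\Phi^+$ is unchanged.

We check that $E_0$ defines a weak model. Condition (M1) is clear, and the inclusions along $R$ follow from (b). The pairs demanded by (M3) and (M4′) are present by definition if they lie outside $\Pi$. Inside $\Pi$, (M3) is (c). For (M4′), let $(?t,\neg t:A)\in\Pi$ and $w\nVdash t:A$. By (d), first $(t,A)\notin e(w)$, and then $(?t,\neg t:A)\in e(w)$.

If $5\notin X$, this weak model is a model. If $5\in X$, apply Lemma 3.3. That lemma only removes evidence, and it removes no pair of $e(w)$, because the local model is strong. ∎

## 6 Termination of proof search and countermodel construction

**Theorem 6.1.** Let $\mathsf{CS}$ be arbitrary, and let a safe scope cover the sequent $S$. Then $S$ is derivable in $\mathsf G L_{\mathsf{CS}}$ or has a countermodel with finitely many worlds. If the scope is closed, the derivation can be taken *analytic*: its labeled formulas come from $\Phi^+$, its evidence atoms come from $\Pi$, and its labels occur in $S$ or are eigenlabels.

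*Proof.* We combine Theorem 5.5 with a loop check of the kind familiar from modal proof search [4]. Put $n=|\Phi^+|$ and $N=2^{4n}$.

**Reduction tree.** Call the labels of $S$ *roots*, choosing one root if $S$ is empty. Roots have depth $0$. An eigenlabel $v$ introduced with $wRv$ is a *new* label and a *child* of $w$. Its depth exceeds that of $w$ by one.

On a branch, let $\Gamma$ and $\Delta$ collect everything that has occurred in antecedents and succedents, respectively. Let $\Gamma_w$ and $\Delta_w$ be their sets of formulas labeled by $w$, and put
$$e(w)=\{(t,A)\in\Pi\mid wE(t,A)\in\Gamma\}.$$
The *demands* of $w$ are the formulas $\Box A\in\Delta_w$, the formulas $t:A\in\Delta_w$ with $(t,A)\in e(w)$, and one seriality demand if $\mathsf D\in X$.

While the top sequent is not initial, perform any available step from this list, at roots or at labels already introduced.

1. Apply a propositional rule to a labeled formula not yet decomposed on that side.
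2. Apply $(L{:})$, $(L\Box)$, $(E)$, (Ref), (Trans), (Sym) or (Eucl), or apply (Mon), (Anti-Mon) or (SE) to a pair in $\Pi$. The added expression must be new to $\Gamma$.
3. Apply $(E\bar?)$ or $(E?)$ for a pair in $\mathrm{Neg}\cap\Pi$, if neither alternative is in $\Gamma$.
4. If a pair in $\Pi\setminus e(w)$ belongs to $\mathrm{Cl}(e(w)\cup\mathsf{CS})$, add its atom by following a Cl-derivation. Intermediate atoms outside $\Pi$ are ignored afterwards.
5. Serve a demand not yet served, at a label of depth at most $N$, by $(R\Box)$, $(R{:})$ or (Ser).

The principal expressions of each step are still in the top sequent, since an expression disappears only when it is decomposed or served.

All labeled formulas remain in $\Phi^+$. Labels have depth at most $N+1$ and at most $n+1$ children, so their number is bounded. Each of steps 1–4 decomposes or adds, for the first time, one of finitely many expressions. The tree is therefore finite.

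If all leaves are initial, it is a derivation. For a closed scope it is analytic, by Lemma 5.3.

**Countermodel.** Otherwise fix a branch whose leaf is not initial and admits no step. Atomic expressions are never removed, so none lies in both $\Gamma$ and $\Delta$, and no $\Gamma_w$ contains $\bot$. Put
$$b(w)=\{A\mid\Box A\in\Gamma_w\text{ or }t:A\in\Gamma_w\text{ for some }t\},\qquad I(w)=\bigcup_{uRw\in\Gamma}b(u).$$
By step 2, $I(w)\subseteq\Gamma_w$. The *type* of $w$ is $(\Gamma_w,\Delta_w,e(w),I(w))$. There are at most $N$ types.

Call $w$ *repeated* if it has a proper ancestor that is new and has the same type, and choose such an ancestor $w^*$. Let $W$ consist of the labels without a repeated proper ancestor. A non-repeated label in $W$ has depth at most $N$, by the pigeonhole principle. Its demands have thus been served by children in $W$. If $w\in W$ is repeated, then $w^*$ is in $W$ and is not repeated.

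Let $R_0$ be the relation on $W$ given by the relational atoms of $\Gamma$. For every repeated $w\in W$, add an *extra edge* from $w$ to each child of $w^*$. Close under symmetry if $\mathsf B\in X$ and under transitivity if $4\in X$, and call the result $R$. It is serial if $\mathsf D\in X$ and reflexive if $\mathsf T\in X$. We claim:

- (i) $(W,R)$ is an $X$-frame, and $e$ satisfies (b).
- (ii) If $wRv$, then $b(w)\subseteq\Gamma_v$.
- (iii) $R$ and $R_0$ agree on the roots.

*Case 1: $5\in X$ or $\{4,\mathsf B\}\subseteq X$.* The relational atoms of $\Gamma$ form a Euclidean relation. Since $w^*$ has a parent, (†) shows that its descendant $w$ has the same successors. So the extra edges are already in $R_0$. Hence $R=R_0$, and the claims follow from step 2.

*Case 2: $4,5\notin X$.* For an extra edge $(w,v)$ we have $b(w)=b(w^*)\subseteq\Gamma_v$. If $\mathsf B\in X$, then $vRw^*\in\Gamma$, so $b(v)\subseteq\Gamma_{w^*}=\Gamma_w$. Extra edges join new labels, and (b) is vacuous.

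*Case 3: $4\in X$ and $\mathsf B,5\notin X$.* By (Trans) and (Mon), every edge $(w,v)$ of $R_0$ satisfies
$$b(w)\cup I(w)\subseteq I(v),\qquad e(w)\subseteq e(v).$$
Extra edges satisfy these inclusions because $w$ and $w^*$ have the same type. The inclusions persist under composition, which gives (i) and (ii). No available rule and no extra edge creates an edge from a new label to a root. Thus a path between roots contains only roots, which gives (iii).

Let $P$ be true at $w$ iff $P\in\Gamma_w$. By induction on $A$, in $(W,R,e,V)$,
$$A\in\Gamma_w\ \text{ implies }\ w\Vdash A,\qquad A\in\Delta_w\ \text{ implies }\ w\nVdash A.\tag{2}$$
The propositional cases follow from step 1. For $\Box C$ or $t:C$ in $\Gamma_w$, use (ii) and rule $(E)$. If $t:C\in\Delta_w$ and $(t,C)\notin e(w)$, the formula lacks evidence. In the remaining cases the formula is a demand of $w$, and also of $w^*$ if $w$ is repeated. The child that serves it is an $R$-successor $v$ of $w$ with $C\in\Delta_v$.

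The structure is a local model. Condition (a) follows from step 4, and (b) from (i). Conditions (c) and (d) follow from step 3, rule (SE) and (2). By Theorem 5.5, it extends to a model with the same evidence on $\Pi$.

Interpret each root as itself. Then every member of the antecedent of $S$ is true and every member of its succedent is false. This follows from (2) for labeled formulas, from (iii) for relational atoms, and from the agreement on $\Pi$ for evidence atoms. ∎

**Theorem 6.2 (Termination).** For each of the 48 logics $L$ and each finitary $\mathsf{CS}$, there is an algorithm that takes any labeled sequent and returns an analytic cut-free derivation in $\mathsf G L_{\mathsf{CS}}$ or a countermodel with finitely many worlds. The countermodel is presented by a finite local model.

*Proof.* Compute a closed scope covering the sequent, and run the search above. By Lemma 5.3, step 4 is a finite computation inside $\Pi$. ∎

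The search also handles schematic specifications when the sequent has no negative verifiers.

**Corollary 6.3.** Suppose that from each $c$ one can compute finitely many schemes, with term and formula metavariables, whose instances are exactly the $F$ with $c:F\in\mathsf{CS}$. For every $L$ and every sequent without $?$ and $\bar?$, one can compute a derivation or a countermodel with finitely many worlds.

*Proof.* The least scope covering the sequent is safe by Lemma 5.3. Step 4 is effective by the unification argument of [9, 15]. Namely, for finite $H$, recursion on $t$ gives a finite list of schemes describing $\{A\mid(t,A)\in\mathrm{Cl}(H\cup\mathsf{CS})\}$, with most general unifiers used at applications. Once membership is established, a Cl-derivation can be found by enumeration. ∎

## 7 Complexity

Our lower bounds for negative introspection use one observation. If $X$ contains $\mathsf B$ or $5$, let $\delta$ be $\bar?$ when $\mathsf B\in X$ and $?$ otherwise. Put
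$$q_c=\neg\,(c\cdot\delta x):\top.$$

**Lemma 7.1.** Suppose that $c:(\neg x:H\to\top)\in\mathsf{CS}$ and that $w\Vdash q_c$ in a model. Then $w\Vdash H$ if $\mathsf B\in X$, and $w\Vdash x:H$ otherwise.

*Proof.* Since $\top$ holds everywhere, $(c\cdot\delta x,\top)\notin E(w)$. By (M1), $(\delta x,\neg x:H)\notin E(w)$. Apply (M3) or (M4). ∎

**Theorem 7.2.** Fix $L$. Given a finite constant specification $\mathsf{CS}$ and a formula $F$, deciding whether $L_{\mathsf{CS}}\vdash F$ is

1. coNP-complete if $L$ is pure, or hybrid with $5\in X$ or $\{4,\mathsf B\}\subseteq X$;
2. PSPACE-complete if $L$ is hybrid and $\mathsf B,5\notin X$;
3. EXPTIME-complete if $L$ is hybrid and $X$ is $\{\mathsf B\}$, $\{\mathsf D,\mathsf B\}$ or $\{\mathsf T,\mathsf B\}$.

The same classification holds for validity.

*Proof.* Fix a closed scope of polynomial size with $F\in\Phi$. By Theorem 5.5, $F$ is non-valid iff it fails in a local model. By Lemma 5.3, condition (a) says that $e(w)$ contains $\mathsf{CS}\cap\Pi$ and is closed under the Cl-rule instances inside $\Pi$. These are polynomially many Horn conditions. In particular, finite local models can be checked in polynomial time.

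**Validity in pure logics.** It suffices to find local countermodels of polynomial size. Lemma 3.4 does so except for $X=\{\mathsf D\}$ and $X=\{\mathsf D,4\}$. In these cases, take a strong countermodel and a path $w_0Rw_1R\cdots$ with $w_0\nVdash F$. Give the index $i$ the valuation of $w_i$ and the evidence $e(i)=E(w_i)\cap\Pi$.

For $X=\{\mathsf D\}$, let $m$ be the nesting depth of justification assertions in $F$. Use the path $0,\dots,m$ with a loop at $m$. By induction, $i$ and $w_i$ agree on the formulas in $\Phi$ of depth at most $m-i$.

For $X=\{\mathsf D,4\}$ (compare [1]), the sets $e(i)$ increase, so $e(m-1)=e(m)$ for some $m\le|\Pi|+1$. Use the order $<$ on $0,\dots,m$ with a loop at $m$. Whenever $(t,A)\in e(i)$ and $j$ is a successor of $i$, we have $w_j\Vdash A$. At the loop this follows from $e(m)=e(m-1)$. Hence $i$ and $w_i$ agree on $\Phi$.

**Euclidean hybrid logics.** We use the usual selection argument [7, 12]. Let $F$ fail at $w$ in a local model. Keep $w$ and, if it has successors, one successor $v$. For each $A\in\Phi$, also keep a successor of $w$ refuting $A$ and a successor of $v$ refuting $A$, when these exist.

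By Euclideanness and (†), every kept world other than $w$ has the same successors as $v$. The restriction therefore preserves forcing on $\Phi^+$ and the frame conditions. It is a local model with at most $2|\Phi|+2$ worlds.

**Other hybrid logics.** Introduce a variable $p_{t,A}$ for each pair in $\Pi$. Let $*$ commute with the connectives and $\Box$, and put $(t:A)^*=p_{t,A}\wedge\Box A^*$. Let $\Theta$ be the conjunction of

- the Horn clauses expressing (a);
- all $p_{t,A}\to\Box p_{t,A}$, if $4\in X$;
- all $p_{\bar?t,\neg t:A}\vee A^*$ with $(\bar?t,\neg t:A)\in\Pi$.

Local models correspond to Kripke models on $X$-frames in which $\Theta$ holds everywhere.

If $4\in X$, it suffices to test $\neg F^*\wedge\Theta\wedge\Box\Theta$ for satisfiability. If $X\subseteq\{\mathsf D,\mathsf T\}$, then $\Theta$ is propositional, and we test $\neg F^*\wedge\bigwedge_{i\le d}\Box^i\Theta$, where $d$ is the modal depth of $F^*$. A model of this formula can be cut off at distance $d$, with loops added at that distance, so that $\Theta$ holds everywhere. Satisfiability in $\mathsf K,\mathsf D,\mathsf T,\mathsf{K4},\mathsf{D4},\mathsf{S4}$ is in PSPACE [12, 13].

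In case 3, read $\Box$ as the program $a\cup a^{-1}$, joined with the identity if $\mathsf T\in X$. Add $\neg\Box\bot$ to $\Theta$ if $\mathsf D\in X$. Then test $\neg F^*\wedge[(a\cup a^{-1})^*]\Theta$ in propositional dynamic logic with converse, whose satisfiability problem is in EXPTIME [19].

**Derivability in pure logics with $\mathsf D$.** Only here can derivability differ from validity. Call a structure with one world and empty relation *consistent* if it satisfies (M1), (M3), (M4) and has no pair $(t,\bot)$. Such structures force all axioms and $\mathsf{CS}$. Conversely, a maximal consistent set defines one, with $(t,A)$ as evidence iff $t:A$ is in the set. So $F$ is underivable iff it fails in a consistent structure.

Choose the closed scope so that $\bot\in\Phi$ and $\mathsf{CS}\subseteq\Pi$. Then add $?t$ and $\bar?t$, when available, for every term $t$ already in $\mathcal T$. Guess a valuation and a set $e\subseteq\Pi$ that refute $F$ and satisfy (a), (c), (d) on the empty relation.

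Let $Z$ be the least subset of $\Phi$ that is closed under modus ponens and has the following property: for each $(t,A)\in e$, it contains $A$, and it contains $t:A$ if $4\in X$ and $t:A\in\Phi$. Accept iff $\bot\notin Z$.

The restriction of a consistent countermodel is accepted, since every member of $Z$ has evidence in it. Conversely, for an accepted guess define $E_0$ by (1). As in Theorem 5.5, it agrees with $e$ on $\Pi$ and satisfies (M1), (M3) and (M4′). On the empty relation, (M4′) is (M4).

We show by induction on Cl-derivations that, if $(t,C)\in E_0$ and $C$ is an implication or belongs to $\Phi$, then $C\in Z$. Leaves in $e\supseteq\mathsf{CS}$ are clear. The formula of a leaf in $\mathrm{Neg}\setminus\Pi$ is not an implication, and it is outside $\Phi$ by the enlargement of $\mathcal T$. Sum is trivial. For the $!$-rule with $t:A\in\Phi$, the premise is in $E_0\cap\Pi=e$. For application, first $A\to C\in Z$, hence $A\in\Phi$, hence $A\in Z$ and $C\in Z$. Thus $E_0$ contains no pair $(t,\bot)$.

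**Lower bounds.** Every valuation on an $X$-frame extends to a model: take all pairs as evidence and apply Lemma 3.3. The logics are therefore conservative over their propositional parts, and the hybrid logics over their modal parts. This gives coNP-hardness. It also gives PSPACE-hardness in case 2, since all modal logics between $\mathsf K$ and $\mathsf{S4}$ are PSPACE-hard [12].

For case 3, it is EXPTIME-hard to decide whether a modal formula $\theta$ holds everywhere in some Kripke model [8]. By naming subformulas, assume that $\theta$ has modal depth one. Take new variables $Q_i$ for $i\in\mathbb Z_3$. Obtain $\theta'$ by replacing each $\Box A$ by $\bigwedge_i(Q_i\to\Box(Q_{i+1}\to A))$ and adding that exactly one $Q_i$ holds.

A global model of $\theta'$ yields one of $\theta$ by keeping only the edges from $Q_i$-worlds to $Q_{i+1}$-worlds. A global model $(W,R,V)$ of $\theta$ yields one of $\theta'$ on $W\times\mathbb Z_3$, using the reflexive symmetric closure of the edges from $(w,i)$ to $(v,i+1)$ with $wRv$. Now put
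$$H=\theta'\wedge\Box q_c,\qquad\mathsf{CS}=\{c:(\neg x:H\to\top)\}.$$
If $q_c$ holds at a world of a model, Lemma 7.1 shows that $q_c$ and $\theta'$ hold at all worlds reachable from it.

Conversely, take a reflexive symmetric global model of $\theta'$, and give every world the evidence
$$\mathrm{Cl}\bigl(\mathsf{CS}\cup(\mathrm{Neg}\setminus\{(\bar?x,\neg x:H)\})\bigr).$$
This set omits $(c\cdot\bar?x,\top)$. So $q_c$, and hence $H$, holds everywhere, and (M3) is satisfied. Thus $(c\cdot\bar?x):\top$ is valid iff $\theta$ has no global model. ∎

Realization can require self-referential constants [10]. Since finitary specifications allow cycles, they accommodate this.

**Corollary 7.3.** Each $L$ has an axiomatically appropriate finitary specification $\mathsf U$ with the following properties.

1. Every theorem of $L$ under any specification becomes a theorem of $L_{\mathsf U}$ after renaming constants.
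2. $L_{\mathsf U}$ has the complexity listed in Theorem 7.2, where the names of constants count towards the input size.

In particular, every logic of the modal cube is the forgetful projection of a coNP-complete pure logic with an axiomatically appropriate specification.

*Proof.* Write constants as well-bracketed strings. A *certificate* for a finite set of axioms consists of Frege proofs of the tautologies among them, so it can be checked in polynomial time. Let $\mathsf U$ have two kinds of entries.

- The constant $\langle1,F,\pi\rangle$ justifies $F$ if $F$ is an axiom with certificate $\pi$, or if $4\notin X$ and $F\in\mathsf U$. The recursion is on shorter names.
- For every finite specification $K$ with a certificate $\pi$ for its axioms, $\mathsf U$ contains the copy of $K$ in which each constant $c$ is replaced by $\langle2,K,\pi,c\rangle$.

The first kind makes $\mathsf U$ axiomatically appropriate. The second gives (1), since every proof uses a finite specification.

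A constant reachable from a given one either has its name nested in the given name, or shares $K$ and $\pi$ with the given constant or with a nested one. Hence closed scopes and $\mathsf U\cap\Pi$ are computable in polynomial time. The upper bounds for validity apply, and validity equals derivability by Theorem 3.2.

The lower bounds transfer as well, because $\neg x:H\to\top$ has a certificate of linear size. Finally, replacing each $t:$ by $\Box$ maps the theorems of a pure logic with the total specification onto those of its modal logic [5, Correspondence Theorem]. Renaming constants does not affect this projection. ∎

## 8 Other constant specifications

### 8.1 Locally finite specifications

Kuznets constructed a decidable specification for which $\mathsf{LP}$ is undecidable (see [9]). Local finiteness prevents this for $\mathsf{LP}$, but not for most logics with negative introspection.

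**Theorem 8.1.** If $\mathsf B,5\notin X$, or if $L$ is one of the pure logics $\mathsf{J5}$ and $\mathsf{J45}$, validity of formulas is decidable for every locally finite $\mathsf{CS}$. Each of the other 34 logics has undecidable validity and derivability for some locally finite, axiomatically appropriate $\mathsf{CS}$ in which every constant justifies at most one formula.

*Proof.* For $\mathsf B,5\notin X$, use Corollary 6.3.

For $\mathsf{J5}$ and $\mathsf{J45}$, given $F$, let $K\subseteq\mathsf{CS}$ be the least specification containing all entries headed by constants of $F$. It is finite and computable. Suppose that $F$ is not valid under $K$. By Lemma 3.4, it fails in a model with one world and empty relation. Add all pairs $(t,A)$ in which $t$ is not a subterm of a term of $F$.

Conditions (M1) and (M4) make the evidence for a term depend only on the evidence for its subterms. So we obtain a model for $\mathsf{CS}$, and $F$ still fails. Validity under $\mathsf{CS}$ thus reduces to validity under $K$, which is decidable.

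For the other logics, fix a deterministic machine with an undecidable halting problem. Reserve a constant $d_k$ for each configuration $k$, and put $H_k=q_{d_k}$. Let $d_k$ justify $\neg x:H_{k'}\to\top$ if $k$ has successor $k'$, and $\neg x:\bot\to\top$ if $k$ is halting. Use the remaining constants, one for each formula required, to make $\mathsf{CS}$ axiomatically appropriate.

Let $G_k$ be $H_k$ in the pure case and $H_k\wedge\neg\Box\bot$ in the hybrid case. We show that $G_k$ is satisfiable iff the machine does not halt from $k$.

Suppose that $w\Vdash G_k$ and the machine halts. If $\mathsf B\in X$, repeated use of Lemma 7.1 gives $w\Vdash\bot$. Otherwise $5\in X$, and $w$ has a successor $v$; in the pure case this is because $X$ contains $\mathsf D$ or $\mathsf T$. By (†), $v$ is reflexive. Lemma 7.1, used once at $w$ and then repeatedly at $v$, gives $v\Vdash\bot$.

Conversely, let $k=k_0,k_1,\dots$ be an infinite run. On one reflexive world, take as evidence the closure of
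$$\mathsf{CS}\ \cup\ \{(x,H_{k_i})\mid i\ge0\}\ \cup\ \bigl(\mathrm{Neg}\setminus\{(\delta x,\neg x:H_{k_i})\mid i\ge0\}\bigr).$$
No pair $(d_{k_i}\cdot\delta x,\top)$ is generated. So all $H_{k_i}$ and $x:H_{k_i}$ are true, and neither (M3) nor (M4′) demands an omitted pair. This is a weak model of $G_k$, and Lemma 3.3 applies. Derivability equals validity by Theorem 3.2. ∎

### 8.2 Schemes in one metavariable

Finally, we let a constant justify infinitely many axioms, without restricting the use of $?$ and $\bar?$.

**Definition 8.2.** A specification is *unary* if it is given by computable finite lists of schemes as in Corollary 6.3, where each scheme has at most one formula metavariable and no term metavariable, and only finitely many constants are reachable from each constant through the schemes.

For example, $c$ may justify all instances of $\neg\neg Y\to Y$ and $\neg x:Y\to\ ?x:\neg x:Y$, for a fixed variable $x$.

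We use a theorem of Seidl and Verma [17]. A first-order clause with unary predicates is *flat* if each argument is a variable or has the form $f(y_1,\dots,y_r)$, where $\{y_1,\dots,y_r\}$ is the set of all variables of the clause. Satisfiability is in NEXPTIME for finite sets of clauses each of which is flat or has at most one variable.

**Theorem 8.3.** Let $L$ be pure with $\mathsf B\in X$ or $5\in X$, and let $\mathsf{CS}$ be unary. Then validity of formulas is decidable. So is $L_{\mathsf{CS}}$, provided that $\mathsf D\notin X$ or $\mathsf{CS}$ is axiomatically appropriate.

*Proof.* Given $F$, collect $F$ and the schemes of all constants that occur in $F$ or are reachable from these. Let $\mathcal T$ be the finite set of their subterms and $\mathcal P$ the finite set of their propositional variables. Let $\mathcal F$ be the set of formulas built from $\mathcal P$ and $\bot$ by the connectives and the operations $t:(\cdot)$ with $t\in\mathcal T$. Regard $\mathcal F$ as a Herbrand universe.

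Consider each $X$-frame with one world and, if $\mathsf D\in X$, each with two worlds, together with a world $w_0$. Introduce unary predicates $\mathrm{Tr}_w$ and $E_{w,t}$ for $t\in\mathcal T$. Write clauses expressing the following, whenever the terms concerned are in $\mathcal T$:

1. $\mathrm{Tr}_w$ respects $\bot$ and the connectives, and $\neg\mathrm{Tr}_{w_0}(F)$.
2. $\mathrm{Tr}_w(t:Y)\leftrightarrow E_{w,t}(Y)$, and $E_{w,t}(Y)\to\mathrm{Tr}_v(Y)$ for $wRv$.
3. The Cl-rules, the inclusions in (b), and $E_{w,c}(\sigma)$ for every scheme $\sigma$ of $c$.
4. $\mathrm{Tr}_w(Y)\vee E_{w,\bar?t}(\neg t:Y)$ and $E_{w,t}(Y)\vee E_{w,?t}(\neg t:Y)$.

The clauses for application and the binary connectives are flat, and all others have at most one variable. So satisfiability is decidable. If $F$ is not valid, Lemmas 3.3 and 3.4 show that one of these finitely many clause sets is satisfiable.

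Conversely, take a Herbrand model of one of them. Define a map $h$ from all formulas to $\mathcal F$ by recursion. It fixes $\mathcal P$ and $\bot$, sends other variables to $\bot$, and commutes with the connectives and with $t:(\cdot)$ for $t\in\mathcal T$. For $t\notin\mathcal T$, choose $h(t:A)$ so that
$$\mathrm{Tr}_w(h(t:A))\quad\text{iff}\quad\mathrm{Tr}_v(h(A))\text{ for all }v\text{ with }wRv.$$
If the required truth set is empty or $W$, use $\bot$ or $\top$. Otherwise the frame is serial with two worlds, and $h(A)$ must distinguish them. Then $h(A)$ or $\neg h(A)$ will do.

Make $P$ true at $w$ iff $\mathrm{Tr}_w(h(P))$, and put
$$E(w)=\{(t,A)\mid t\notin\mathcal T\ \text{ or }\ E_{w,t}(h(A))\}.$$
By induction, using clauses 1 and 2, $w\Vdash A$ iff $\mathrm{Tr}_w(h(A))$.

Every condition on weak models that demands evidence for a term outside $\mathcal T$ holds trivially. For terms in $\mathcal T$ it follows from clauses 2–4, because $\mathcal T$ is subterm-closed and $h(\sigma(A))=\sigma(h(A))$ for each collected scheme $\sigma$. So this is a weak model. It refutes $F=h(F)$ at $w_0$, and Lemma 3.3 gives a countermodel. The last assertion follows from Theorem 3.2. ∎

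## 9 Conclusion

For finitary specifications, all 48 logics have terminating analytic proof search with finite Fitting countermodels. The extension theorem behind this also gives their exact complexity when a finite specification is part of the input. Theorem 8.1 shows that, for 34 of the logics, the condition on dependencies between constants cannot be dropped.

The results have two limits. They do not cover general schematic specifications for sequents containing $?$ or $\bar?$. Also, the EXPTIME lower bound uses either a varying finite specification or the infinite specification $\mathsf U$; we do not claim it for any fixed finite one.

## References

1. A. Achilleos. A complexity question in justification logic. *J. Comput. Syst. Sci.* 80, 2014.
2. S. Artemov. Explicit provability and constructive semantics. *Bull. Symbolic Logic* 7, 2001.
3. M. Fitting. The logic of proofs, semantically. *Ann. Pure Appl. Logic* 132, 2005.
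4. D. Garg, V. Genovese, S. Negri. Countermodels from sequent calculi in multi-modal logics. *LICS*, 2012.
5. M. Ghari. Labeled sequent calculus and countermodel construction for justification logics. arXiv:1401.1065, 2014.
6. M. Ghari. Analytic tableaux for justification logics. arXiv:1606.03562, 2016.
7. J. Halpern, L. Rêgo. Characterizing the NP-PSPACE gap in the satisfiability problem for modal logic. *J. Logic Comput.* 17, 2007.
8. E. Hemaspaandra. The price of universality. *Notre Dame J. Formal Logic* 37, 1996.
9. R. Kuznets. *Complexity Issues in Justification Logic*. PhD thesis, CUNY, 2008.
10. R. Kuznets. Self-referential justifications in epistemic logic. *Theory Comput. Syst.* 46, 2010.
11. R. Kuznets, T. Studer. Justifications, ontology, and conservativity. *Advances in Modal Logic* 9, 2012.
12. R. Ladner. The computational complexity of provability in systems of modal propositional logic. *SIAM J. Comput.* 6, 1977.
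13. F. Massacci. Single step tableaux for modal logics. *J. Automated Reasoning* 24, 2000.
14. R. Milnikel. Derivability in certain subsystems of the Logic of Proofs is $\Pi^p_2$-complete. *Ann. Pure Appl. Logic* 145, 2007.
15. A. Mkrtychev. Models for the logic of proofs. *LFCS*, LNCS 1234, 1997.
16. S. Negri. Proof analysis in modal logic. *J. Philos. Logic* 34, 2005.
17. H. Seidl, K. N. Verma. Flat and one-variable clauses: complexity of verifying cryptographic protocols with single blind copying. *ACM Trans. Comput. Logic* 9, 2008. arXiv:cs/0511014.
18. T. Studer. Decidability for some justification logics with negative introspection. *J. Symbolic Logic* 78, 2013.
19. M. Vardi. The taming of converse: reasoning about two-way computations. *Logics of Programs*, LNCS 193, 1985.
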